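\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vz}{\bm{z}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\one}{\bm{1}}
\newcommand{\wstar}{\bm{w}_{\star}}
\newcommand{\what}{\hat{\bm{w}}}
\newcommand{\gstar}{g_{\star}}
\newcommand{\OU}{\mathsf{T}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Mix}{Mix}

\begin{document}
\title{Learning Single Index Models in High Dimensions:\\ the Limits of Polynomial Time}
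\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Single Index Models (SIMs) with Gaussian features and a monotonic transfer function are usually regarded as computationally easy. We show that predicting well in these models is hard. For $n$ samples and sparsity $s=n^a$ with $1/2<a<1$, exhaustive search has excess risk $\tilde O(s/n)$. We prove that the SILO algorithm of Ganti, Rao, Willett and Nowak has excess risk $\tilde O(\sqrt{s/n})$ for every monotonic 1-Lipschitz transfer function. Our main result is that, under a partitioned form of the planted clique conjecture, no polynomial time learner improves on SILO by a polynomial factor. The learner may know the transfer function and may output any predictor. The proof is an average-case reduction whose target has exactly standard Gaussian features. It also shows that the constant $\theta$ in existing risk bounds marks a computational threshold, at $n\approx s/\theta^2$.
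\end{abstract}

\section{Introduction}
\label{sec:intro}

A Single Index Model relates a response $y$ to features $\vx\in\R^d$ through
\begin{equation}
\label{eq:sim}
\E[y\mid\vx]=\gstar(\wstar^\top\vx),
\end{equation}
where both the weight vector $\wstar$ and the monotonic transfer function $\gstar$ are unknown. In high dimensions one has $n\ll d$ samples and assumes that $\wstar$ has $s$ nonzero entries.

Ganti, Rao, Willett and Nowak~\cite{ganti} asked for a method that learns such models and is efficient both computationally and statistically. They proposed a two-step method, SILO, and two iterative refinements. For Gaussian features they proved excess risk bounds that degrade with the constant $\theta=\E[Z\gstar(Z)]$, where $Z\sim N(0,1)$. The statistical problem itself does not become harder when $\theta$ is small: exhaustive least squares has excess risk $\tilde O(s/n+n^{-2/3})$ for every $\theta$. Monotonicity always makes $y$ positively correlated with $\wstar^\top\vx$, unless $\gstar$ is constant. One might therefore expect a better iterative method to reach the rate of exhaustive search.

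We show that, under a planted clique conjecture, no such method exists. Our contributions are the following.
\begin{enumerate}
\item We determine the best rate attainable in polynomial time when $s=n^a$ and $1/2<a<1$. It is $\sqrt{s/n}$ up to subpolynomial factors, the square root of the rate of exhaustive search, and SILO attains it (Theorems~\ref{thm:upper} and~\ref{thm:main}).
\item We identify the role of $\theta$. For a broad class of smooth transfer functions, SILO recovers $\wstar$ once $n$ is slightly above $s/\theta^2$. Slightly below that sample size, no efficient method correlates with $\wstar$ or beats a constant predictor (Theorem~\ref{thm:theta}).
\item These lower bounds use planted clique with blocks of unequal sizes. We also prove a gap under the established equal-block conjecture, and a polynomial gap for well-conditioned Gaussian features under the bipartite conjecture (Theorem~\ref{thm:weaker}).
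\end{enumerate}

Section~\ref{sec:model} sets up the model and describes the reduction. Section~\ref{sec:theory} states the results and sketches their proofs, and Section~\ref{sec:conc} lists what remains open. Complete proofs are in the appendix.

\subsection{Related work}
The Isotron and Slisotron algorithms~\cite{kalai,kakade} learn monotonic SIMs in low dimensions. For sparse models, Plan and Vershynin~\cite{plan} showed that a convex program that ignores $\gstar$ recovers $\wstar$ from about $s\log(d)/\theta^2$ Gaussian samples. Estimators that also fit $\gstar$ are analyzed in~\cite{ganti,neykov,dai}, with bounds that depend on $\theta$ or on a similar identifiability constant. Alquier and Biau~\cite{alquier} obtain fast prediction rates, but their estimator is not known to be computable in polynomial time.

Most computational lower bounds for SIMs concern non-monotonic transfer functions with $\theta=0$, and apply to statistical query or low-degree algorithms~\cite{wang,damian,chen}. The work closest to ours is that of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis~\cite{ddkwz}. They show that such algorithms need $\Omega(\sqrt d/\epsilon^2)$ samples to learn a Gaussian halfspace of mass $\epsilon$ under random label noise. They ask whether hardness of this kind can be proved by a reduction. We take from them the idea of placing the variation of $\gstar$ in the Gaussian tail. Our lower bound is a reduction for the sparse version of their problem with a smoothed threshold.

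Planted clique reductions for sparse problems go back to~\cite{berthet,ma,gao}. We use three tools from that literature: rejection kernels~\cite{ma,bbh18}, the planting of diagonal entries~\cite{bbh19}, and the dense Bernoulli rotations of Brennan and Bresler~\cite{bb}. The last paper also reaches regression problems with standard Gaussian features, such as sparse phase retrieval. It inverts a Wishart matrix to lower the variance along a hidden direction by a small amount, and so works at low signal to noise ratio. Our problem requires removing almost all of that variance.

\paragraph{Partitioned planted clique:}
A set of $N$ vertices is split into known blocks of sizes $B_1,\ldots,B_K$. Under the null hypothesis we observe the random graph $G(N,1/2)$. Under the alternative, one vertex is drawn uniformly from each block and these $K$ vertices are joined into a clique. Let
\[
\Lambda=\sum_{i=1}^K\frac1{B_i}
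\]
be the expected intersection size of two independent draws of the clique. For equal blocks, $\Lambda=K^2/N$. A sequence of testing problems is \emph{hard} if, for every randomized polynomial time test, the difference between the acceptance probabilities under the two hypotheses tends to zero. We consider three conjectures.
\begin{enumerate}
\item[C1.] The problem is hard if the blocks have equal sizes and $\Lambda\to0$, that is, if $K=o(\sqrt N)$.
\item[C2.] The problem is hard if all blocks have size $N^{1/2+o(1)}$ and $\Lambda\to0$.
\item[C3.] Take a random bipartite graph of density $1/2$, with $K$ blocks of size $B$ on the left and $d$ vertices on the right. Plant a biclique on one random vertex per block and $s$ random right vertices. Detecting it is hard if $KB$ and $d$ are polynomially related and $\max(K/B,s^2/d)\le d^{-\Omega(1)}$.
\end{enumerate}
C1 is the $k$-partite planted clique conjecture of~\cite{bb}, and C3 is a weak form of the $k$-part bipartite conjecture of the same paper. C2 is the analogue of C1 for unequal blocks, and we do not know how to derive it from C1. The usual low-degree calculation~\cite{kwb} treats the two alike. It depends on the law of the clique $S$ only through the sums $\sum_{|U|=t}\bbP(U\subseteq S)^2$, and these are at most $\Lambda^t/t!$ for any block sizes.

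\section{Statistical model and proposed reduction}
\label{sec:model}
Let $\cG$ be the set of nondecreasing 1-Lipschitz functions from $\R$ to $[0,1]$. We observe $n$ i.i.d.\ pairs $(\vx_i,y_i)$ from the model of~\cite{ganti}:
\begin{enumerate}
\item[A1.] $\vx\sim N(0,I_d)$.
\item[A2.] $0\le y\le1$ and $\E[y\mid\vx]=\gstar(\wstar^\top\vx)$.
\item[A3.] $\gstar\in\cG$.
\item[A4.] $\|\wstar\|_0\le s$ and $\|\wstar\|_2=1$.
\end{enumerate}
A norm smaller than one can be absorbed into $\gstar$. For a predictor $h$, let $\err(h)=\E(h(\vx)-y)^2$. Its excess risk is $\cE(h)=\E(h(\vx)-\gstar(\wstar^\top\vx))^2$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. For $f:\R\to\R$ and $Z\sim N(0,1)$, define
\[
\theta(f)=\E[Zf(Z)],\qquad \cV(f)=\Var f(Z),\qquad \OU_\rho f(t)=\E f\big(\rho t+\sqrt{1-\rho^2}\,Z\big).
\]
Thus $\cV(\gstar)$ is the excess risk of the best constant predictor, and $\theta(\OU_\rho f)=\rho\,\theta(f)$. For a matrix $R$, $\|R\|$ is the operator norm and $R_U$ is the submatrix of columns in $U$. The letters $c,C$ denote positive constants that may change from line to line.

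An \emph{efficient learner} is a randomized polynomial time algorithm that outputs a predictor which can be evaluated in polynomial time. As is customary for such reductions, algorithms are given the numerical parameters of the problem, and can perform real arithmetic and sample uniform and Gaussian variables.

\subsection{SILO}
Let $\cW=\{\vw:\|\vw\|_2\le1,\ \|\vw\|_1\le\sqrt s\}$. SILO~\cite{ganti} computes
\[
\what\in\arg\max_{\vw\in\cW}\sum_{i=1}^n y_i\vx_i^\top\vw,\qquad
\hat g\in\arg\min_{g\in\cG}\sum_{i=1}^n\big(g(\what^\top\vx_i)-y_i\big)^2,
\]
and predicts $\hat g(\what^\top\vx)$. The first step is the program of~\cite{plan}. The second is the Lipschitz isotonic regression (LPAV) of~\cite{kakade}.

\subsection{The target of the reduction}
Let $f:\R\to[1/4,3/4]$ be computable in polynomial time, and let $0<\rho<1$. We will turn a graph with a planted clique into samples from the model
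\begin{equation}
\label{eq:latent}
\vx\sim N(0,I_d),\qquad \xi=\rho\,\wstar^\top\vx+\sqrt{1-\rho^2}\,Z,\qquad y\mid\vx,\xi\sim\operatorname{Bernoulli}(f(\xi)).
\end{equation}
This is a SIM with $\gstar=\OU_\rho f$. The support of $\wstar$ will lie inside the unknown clique.

We generate~\eqref{eq:latent} backwards: first $y$, then $\xi$, then $\vx$. Given $\xi$, the features have covariance $I-\rho^2\wstar\wstar^\top$. The difficulty is that we must lower the variance along a direction that we do not know.

\subsection{Two primitives}
The first primitive, Lemma~\ref{lem:gaussianize}, enlarges every block by a factor of four and turns the graph into a square matrix $W$. Up to a vanishing error, $W$ has one of two laws. Under the null it has law $\mathsf P_0$, with i.i.d.\ $N(0,1)$ entries. Under the alternative it has law $\mathsf P_S$, where $S$ contains one uniformly random index from each block. Under $\mathsf P_S$ the entries are independent, with a law $\nu$ on $S\times S$ and law $N(0,1)$ elsewhere. The law $\nu$ has the same first $L$ moments as $N(\tau,1)$. Here $L$ is a constant of our choice, and $\tau>0$ depends only on $L$.

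The second primitive is the rotation step of~\cite{bb}. For a matrix $R$ with $\|R\|\le1$, let
\[
\Mix(R,W)=RW+(I-RR^\top)^{1/2}Z',
\]
where $Z'$ is a fresh standard Gaussian matrix. If the planted entries of $W$ form the rectangle $U\times T$, the result is close in law to $\tau R\one_U\one_T^\top$ plus a standard Gaussian matrix (Lemma~\ref{lem:mix}). So we can add the sum of the hidden columns of $R$ to the hidden columns of the output, without knowing either set.

\subsection{The layered reduction}
Fix $a\in(1/2,1)$ and an integer $L$ with $(L+1)(a-1/2)>2$. From now on, except in Theorem~\ref{thm:upper},
\[
s=\lceil n^a\rceil,\qquad d=n^2,\qquad n\to\infty .
\]
Let $b=b_n\to\infty$ be integers with $b\le(\log n)^{1/3}$. We use one of two settings:
\[
\text{(I)}\quad \rho\text{ is fixed and }m=b^2;\qquad\qquad\text{(II)}\quad \rho=1/b\text{ and }m=1 .
\]
The graph has layers $j=0,1,\ldots,m$. Layer $j$ consists of $k_j$ blocks of size $bmk_j$, where
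\begin{equation}
\label{eq:sizes}
k_0=k=\Big\lfloor\frac{s}{m2^m}\Big\rfloor,\qquad k_j=2^{j-1}mk\quad(1\le j\le m).
\end{equation}
Then $\Lambda=(m+1)/(bm)\le2/b\to0$. Since $m=o(\log n)$, every $k_j$ equals $n^{a+o(1)}$, and so every block has size $N^{1/2+o(1)}$. Hence C2 applies in setting (I). In setting (II) the blocks are equal, so C1 applies.

After the enlargement, layer $j$ has $N_j=4bmk_j^2$ indices. Let $W_j$ be the submatrix of $W$ with rows in layers $0,\ldots,j$ and columns in layer $j$. Let $S_j$ be the part of $S$ in layer $j$. The hidden weight vector is
\begin{equation}
\label{eq:wstar}
\wstar=m^{-1/2}(\vu_1,\ldots,\vu_m,\bm 0)\in\R^d,\qquad \vu_j=\one_{S_j}/\sqrt{k_j}\in\R^{N_j}.
\end{equation}
It is a unit vector with at most $s$ nonzero entries. It fits in $\R^d$ for large $n$ because $\sum_jN_j=n^{2a+o(1)}$. Finally, put
\[
\gamma=\frac{\rho}{\sqrt m},\qquad v_j=1-j\gamma^2,\qquad
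\alpha_j=\frac{\sqrt2\,\gamma}{v_{j-1}},\qquad \beta_j=1-\sqrt{1-\frac{2\gamma^2}{v_{j-1}}}.
\]
Algorithm~\ref{alg:red} produces $2n$ samples, so that $n$ of them can be held out.

\begin{algorithm}[t]
\caption{From planted clique to a SIM}
\label{alg:red}
\begin{algorithmic}[1]
\REQUIRE The matrix $W$, the function $f$, and the parameters above.
\STATE Draw $y_1,\ldots,y_{2n}$ i.i.d.\ $\operatorname{Bernoulli}(\E f(Z))$.
\STATE Assign the indices $i\le2n$ to the $k$ blocks of layer $0$, at most $\ell=\lceil2n/k\rceil$ to each block.
\STATE Form $\Xi\in\R^{2n\times N_0}$. Row $i$ is zero outside the block assigned to $i$. Inside that block, its entries are i.i.d.\ from the law of $\xi$ given $y=y_i$ in~\eqref{eq:latent}.
\FOR{$j=1,\ldots,m$}
\STATE Draw a standard Gaussian matrix $G_j\in\R^{2n\times N_j}$.
\STATE $\displaystyle R_j=\frac1{\tau\sqrt{k_j}}\Big[\ \alpha_j\Xi\ \Big|\ -\frac{\alpha_j\gamma}{\sqrt{k_1}}X_1\ \Big|\ \cdots\ \Big|\ -\frac{\alpha_j\gamma}{\sqrt{k_{j-1}}}X_{j-1}\ \Big|\ -\frac{\beta_j}{\sqrt{k_j}}G_j\ \Big]$.
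\STATE $X_j=\big(G_j+\Mix(R_j,W_j)\big)/\sqrt2$, using $0$ in place of $R_j$ if $\|R_j\|>1$.
\ENDFOR
\STATE Pad $[X_1|\cdots|X_m]$ to $d$ columns with fresh $N(0,1)$ entries. Output its rows with the labels $y_i$.
\end{algorithmic}
\end{algorithm}

\paragraph{Remarks:}
The layers serve the following purpose. The last block of $R_j$ lowers the variance along $\vu_j$ by about $\beta_j$. The constraint $\|R_j\|\le1$ limits this to about $\lambda_j=k_j/\sqrt{N_j}$, which must be small for the clique to stay hidden. However, hardness needs only $\sum_j\lambda_j^2\to0$, while the total variance that can be removed is governed by $\sum_j\lambda_j$. In setting (I) the latter sum diverges. The middle blocks of $R_j$ collect these small reductions in the single direction $\wstar$. Their cost is proportional to $\sum_{i<j}k_i/k_j$, which is bounded because the layers grow geometrically.

\section{Theoretical analysis of SILO and of the reduction}
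\label{sec:theory}
We begin with the two upper bounds against which the lower bound should be read.

\begin{thm}
\label{thm:upper}
Under A1--A4, for all $s\ge1$ and $n,d\ge2$, the output $\hat h(\vx)=\hat g(\what^\top\vx)$ of SILO satisfies
\[
\E\,\cE(\hat h)\le C\sqrt{\frac sn}\,\log^2(nd),\qquad\qquad
\theta(\gstar)\,\E\big[1-\what^\top\wstar\big]\le C\sqrt{\frac{s\log d}{n}}.
\]
Least squares over a suitable finite class has expected excess risk at most $C(s/n+n^{-2/3})\log(nd)$. The constant $C$ is universal.
\end{thm}

\paragraph{Proof Sketch:}
The second inequality is that of~\cite{plan}, and the last claim is a standard covering argument. For the first inequality, an error in the direction costs at most $2(1-\what^\top\wstar)\,\E\gstar'(Z)^2$ in excess risk. Since $0\le\gstar'\le1$, we have $\E\gstar'(Z)^2\le\E\gstar'(Z)=\theta(\gstar)$. So $\theta$ cancels.

\medskip
Our main result is that the exponent of SILO cannot be improved. In all the lower bounds the labels are binary, and $\wstar$ is drawn from a distribution on $s$-sparse vectors that does not depend on the learner.

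\begin{thm}
\label{thm:main}
Assume C2. For every $a\in(1/2,1)$ and $\epsilon>0$ there are transfer functions $g_n\in\cG$ with the following property. Under A1--A4 with $\gstar=g_n$, every efficient learner, even one that knows $g_n$, satisfies
\[
\cE(\hat h)\ \ge\ n^{-\epsilon}\sqrt{\frac sn}
\]
with probability tending to one.
\end{thm}

The hard transfer function is a shifted and scaled probit curve,
\begin{equation}
\label{eq:link}
g_n(t)=\frac12+\frac{\sqrt{1-\rho^2}}4\,\Phi\Big(\frac{\rho t-\mu}{\sqrt{1-\rho^2}}\Big),\qquad \mu=\sqrt{\log(n/k)},
\end{equation}
where $\rho$ is a constant close to one. The theorem rests on the following guarantee.

\begin{proposition}
\label{prop:red}
In setting (I) or (II), suppose that $\theta(f)^2\le k/n$. If $W\sim\mathsf P_0$, then Algorithm~\ref{alg:red} outputs i.i.d.\ $N(0,I_d)$ features that are independent of the labels. If $W\sim\mathsf P_S$, its output is within total variation $o(1)$, uniformly in $S$, of $2n$ i.i.d.\ samples $(\vx,y)$ from~\eqref{eq:latent} with $\wstar$ given by~\eqref{eq:wstar}.
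\end{proposition}

\paragraph{Proof Sketch:}
If $\Mix$ were exact, $X_j$ would have the conditional law that~\eqref{eq:latent} prescribes given $\xi$ and the earlier layers. What remains is to bound $\|R_j\|$. The mean of each block of $\Xi$ is a rank-one matrix proportional to $\theta(f)$, and this is where the condition on $\theta(f)$ is used. For Theorem~\ref{thm:main}, the function~\eqref{eq:link} meets this condition and has variance about $(k/n)^{1/(1+\rho^2)}$. A learner that explained a constant fraction of this variance would correlate with held-out labels, and would therefore detect the clique.

\medskip
The reduction is not tied to the function~\eqref{eq:link}.

\begin{thm}
\label{thm:theta}
Assume C2, and fix $a\in(1/2,1)$ and $\rho,\epsilon,\delta\in(0,1)$. Let $\gstar=\OU_\rho f_n$, where $f_n:\R\to[1/4,3/4]$ is computable in polynomial time. Suppose that
\[
n\,\theta(\gstar)^2\le s^{1-\epsilon}.
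\]
Then under A1, A2 and A4, each of the following holds with probability tending to one.
\begin{enumerate}
\item[(i)] Any polynomial time estimator with $\|\what\|_2\le1$ has $|\what^\top\wstar|\le\delta$.
\item[(ii)] If $\cV(\gstar)\ge s/n$, any efficient learner has $\cE(\hat h)\ge(1-\delta)\cV(\gstar)$.
\end{enumerate}
\end{thm}

Our last result uses only conjectures that appear in~\cite{bb}.

\begin{thm}
\label{thm:weaker}
Fix $a\in(1/2,1)$. In each case below there are $g_n\in\cG$ for which every efficient learner satisfies the stated bound with probability tending to one.
\begin{enumerate}
\item[(i)] Assume C1 and let $\delta_n\to0$. Under A1--A4, $\cE(\hat h)\ge n^{\delta_n}s/n$.
\item[(ii)] Assume C3 and let $\kappa>1$ and $\epsilon>0$. Replace A1 by $\vx\sim N(0,\Sigma)$ with an unknown $I\preceq\Sigma\preceq\kappa I$, and allow $\|\wstar\|_2\le1$. Then $\cE(\hat h)\ge n^{-\epsilon}(s/n)^{\kappa/(2\kappa-1)}$.
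\end{enumerate}
\end{thm}

\paragraph{Remarks:}
By part (i), C1 already rules out an efficient learner with excess risk $s\operatorname{polylog}(nd)/n$. In part (ii) the exponent is below $1$ for every $\kappa>1$ and tends to $1/2$ as $\kappa$ grows, while exhaustive search still attains $\tilde O(s/n)$. Our results for standard Gaussian features use C1 or C2 with $\Lambda$ tending to zero slowly. For Theorems~\ref{thm:main} and~\ref{thm:theta}, $\Lambda$ is of order $(\log n)^{-1/3}$.

\paragraph{The constant $\theta$:}
In~\cite{ganti}, $\theta$ is interpreted as a signal to noise ratio. Our results show that it is the signal to noise ratio \emph{for efficient algorithms}. By Theorem~\ref{thm:upper}, SILO has $\what^\top\wstar\to1$ as soon as $n\theta^2/(s\log d)\to\infty$. By Theorem~\ref{thm:theta}, every efficient estimator has $\what^\top\wstar\to0$ when $n\theta^2\le s^{1-\epsilon}$. For exhaustive search, the signal strength in prediction is $\cV(\gstar)$ instead of $\theta^2$. The function~\eqref{eq:link} has $\cV(\gstar)$ nearly as large as $\theta$, and this is the source of the quadratic gap.

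\paragraph{Comparisons to existing results:}
The bounds of~\cite{ganti} contain a term of order at least $s^{3/2}/(\theta\sqrt n)$. They are informative only for $s\ll n^{1/3}$, whereas Theorem~\ref{thm:upper} is informative almost up to $s=n$ and is free of $\theta$. The lower bounds of~\cite{ddkwz} are unconditional but concern restricted classes of algorithms. Ours are conditional and cover all efficient learners, including the iterative variants of SILO with any initialization and any polynomial number of steps.

\section{Conclusions}
\label{sec:conc}
Under conjecture C2, a sparse monotonic SIM with standard Gaussian features cannot be learned both in polynomial time and at the rate of exhaustive search. For $s=n^a$ with $1/2<a<1$, the best polynomial time rate is $\sqrt{s/n}$ up to subpolynomial factors, and SILO attains it. Three questions remain open. Our reduction needs $n\ll s^2$, so it gives nothing for $s\le\sqrt n$. It needs a smoothed transfer function, so it does not cover the exact halfspaces of~\cite{ddkwz}. Finally, we do not know whether the sharp exponent follows from C1 alone.

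\appendix
\section{Preliminaries}
We use three standard facts; see~\cite{vershynin} for the first two.
\begin{enumerate}
\item[F1.] A $p\times q$ standard Gaussian matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-2e^{-ct^2}$.
\item[F2.] A $p\times q$ matrix with independent centered entries of bounded sub-Gaussian norm has norm at most $C(\sqrt p+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$.
\item[F3.] $\OU_\sigma$ multiplies the Hermite polynomial of degree $l$ by $\sigma^l$. If $V$ has density $u\phi$ and $Z\sim N(0,1)$ is independent of $V$, then $\sigma V+\sqrt{1-\sigma^2}Z$ has density $(\OU_\sigma u)\phi$.
\end{enumerate}
Every continuous non-Gaussian law that we sample has a bounded, computable density with respect to a Gaussian. Rejection sampling with $O(\log n)$ trials per variable therefore samples all of them with total error $o(1)$, which we ignore.

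\begin{lemma}
\label{lem:kernel}
For every $L$ there are $\tau\in(0,1/2]$ and $\psi:\R\to[-1/3,1/3]$ such that $\nu=(1+\psi)\phi$ is a probability density with the same first $L$ moments as $N(\tau,1)$. If $V\sim\nu$ and $0<\sigma\le1$, then $\sigma V+\sqrt{1-\sigma^2}Z$ is within total variation $\sigma^{L+1}$ of $N(\sigma\tau,1)$.
\end{lemma}
\begin{proof}
Let $\psi$ equal a polynomial $P$ of degree at most $L$ on $[-1,1]$, and zero elsewhere. The linear map $P\mapsto(\int_{-1}^1P(z)z^l\phi(z)\,dz)_{l=0}^L$ is invertible, since its matrix is a positive definite Gram matrix. Choose $P$ so that its image is $(\E(Z+\tau)^l-\E Z^l)_{l=0}^L$. This vector tends to zero with $\tau$, so $|\psi|\le1/3$ for small $\tau>0$.

The function $u(z)=1+\psi(z)-e^{\tau z-\tau^2/2}$ is orthogonal in $L^2(\phi)$ to all polynomials of degree at most $L$. Its norm is at most $1/3+(e^{\tau^2}-1)^{1/2}<1$. By F3, the total variation distance in question is $\frac12\|\OU_\sigma u\|_{L^1(\phi)}\le\|\OU_\sigma u\|_{L^2(\phi)}\le\sigma^{L+1}$.
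\end{proof}

\begin{lemma}
\label{lem:gaussianize}
Let $\Lambda\le1$. There is a polynomial time map from graphs with blocks of sizes $B_i$ to square matrices $W$ indexed by blocks of sizes $4B_i$, with the following property. Under the null, $W$ is within total variation $C\sqrt\Lambda$ of $\mathsf P_0$. Under the alternative, it is within $C\sqrt\Lambda$ of $\mathsf P_S$ averaged over $S$, where $S$ has one uniformly random index in each block.
\end{lemma}
\begin{proof}
Draw an independent fair bit $D_p$ for each new index $p$, and let $M_i$ be the number of ones in block $i$. If $M_i<B_i$ for some $i$, declare failure. By Hoeffding's inequality this has probability at most $\sum_ie^{-B_i/2}\le2\Lambda$. Otherwise, map the vertices of each old block by a uniformly random injection to the indices with $D_p=1$ in the corresponding new block. Copy the edges and non-edges of the graph, and give every other pair of distinct indices a fresh fair bit. Use $D$ as the diagonal.

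Under the null, all bits are independent and fair, up to the failure event. Under the alternative, let $S$ be the image of the clique. Given $D$ and no failure, the element of $S$ in each block is uniform on the ones of that block, independently across blocks. Given $D$ and $S$, the off-diagonal bits equal one on $S\times S$ and are independent and fair elsewhere.

Compare this with the ideal law, in which $S$ is uniform, all bits on $S\times S$ including the diagonal equal one, and all other bits are fair. The conditional laws given $D$ are the same. Under the ideal law, $D$ has density $\prod_iM_i/(2B_i)$ with respect to fair bits. This density has second moment $\prod_i(1+1/(4B_i))\le e^{\Lambda/4}$. So the two laws are within $2\Lambda+(e^{\Lambda/4}-1)^{1/2}\le C\sqrt\Lambda$ in total variation.

It remains to convert bits to real numbers. For $p<q$, draw $(W_{pq},W_{qp})$ from $\nu\otimes\nu$ if the bit is one, and from $2\phi\otimes\phi-\nu\otimes\nu$ if it is zero. The latter is a density because $(4/3)^2<2$. Draw $W_{pp}$ from $\nu$ if $D_p=1$, and from $2\phi-\nu$ otherwise. Fair bits produce independent $N(0,1)$ entries, and planted bits produce independent entries with law $\nu$.
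\end{proof}

Consequently, whenever the graph problem is hard, so is testing $\mathsf P_0$ against $\mathsf P_S$ with $S$ random.

\begin{lemma}
\label{lem:mix}
Let $R$ be a fixed matrix with $\|R\|\le1$. If $W$ is standard Gaussian, so is $\Mix(R,W)$. Suppose instead that $W$ has independent entries, with law $\nu$ on $U\times T$ and law $N(0,1)$ elsewhere, and that $\|R_U\|\le\sigma$ with $0<\sigma\le1$. Then $\Mix(R,W)$ is within total variation $|U||T|\sigma^{L+1}$ of $\tau R\one_U\one_T^\top+Z'$, where $Z'$ is a standard Gaussian matrix.
\end{lemma}
\begin{proof}
The columns of the output are independent. A standard Gaussian column of $W$ gives a centered Gaussian column with covariance $RR^\top+(I-RR^\top)=I$. A column in $T$ gives $R_UV+N(0,I-R_UR_U^\top)$, where $V\sim\nu^{\otimes|U|}$. Comparing covariances shows that this has the same law as
\[
\sigma^{-1}R_UV'+N\big(0,\,I-\sigma^{-2}R_UR_U^\top\big),\qquad V'=\sigma V+\sqrt{1-\sigma^2}\,\vz,\quad\vz\sim N(0,I).
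\]
By Lemma~\ref{lem:kernel}, $V'$ is within $|U|\sigma^{L+1}$ of $N(\sigma\tau\one,I)$. With this Gaussian in place of $V'$, the column has law $N(\tau R\one_U,I)$. Summing the errors over $T$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:xi}
Build $\Xi$ as in steps 1--3 of Algorithm~\ref{alg:red}, with $k$ blocks of size $M\ge k$. Suppose that $n^{1/2+c}\le k\le n^{1-c}$ for a fixed $c>0$, and that $\theta(f)^2\le k/n$. Fix a set $S_0$ with one index in each block, and let $\vxi=\Xi\one_{S_0}$. Then the pairs $(\xi_i,y_i)$ are i.i.d.\ with the law of $(\xi,y)$ in~\eqref{eq:latent}. Moreover, with probability $1-o(1)$,
\[
\|\Xi\|^2\le CM,\qquad \|\Xi_{S_0}\|^2\le Cn/k .
\]
\end{lemma}
\begin{proof}
The coordinate $\xi_i$ is one of the entries drawn for row $i$, which proves the first claim. After reordering its rows, $\Xi$ is block diagonal, with $k$ blocks of size at most $\ell\times M$. For large $n$ we have $n^c\le\ell\le3n/k\le M$.

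Let $\bar f=\E f(Z)$ and condition on the labels. The entries of a block are independent, with density $f\phi/\bar f$ or $(1-f)\phi/(1-\bar f)$. Both densities are at most $3\phi$, so the entries have bounded sub-Gaussian norm. Their means are $\theta(f)/\bar f$ and $-\theta(f)/(1-\bar f)$. Hence the mean of a block has norm at most $4|\theta(f)|\sqrt{\ell M}\le4\sqrt{3M}$. By F2, all the centered blocks have norm at most $C\sqrt M$, except with probability $2ke^{-M}=o(1)$.

The columns of $\Xi_{S_0}$ have disjoint supports. Unconditionally, each contains at most $\ell$ independent standard normal entries. By F1 they all have norm at most $3\sqrt\ell$, except with probability $2ke^{-c\ell}=o(1)$.
\end{proof}

\begin{lemma}
\label{lem:link}
Let $\mu^2=\log(n/k)\ge\rho^{-2}$ and $f(t)=\frac12+\frac14\sqrt{1-\rho^2}\,\mathbf 1\{t>\mu\}$. Then $\theta(f)^2\le k/n$, the function $g_n$ in~\eqref{eq:link} equals $\OU_\rho f$ and lies in $\cG$, and
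\[
\cV(g_n)\ge\frac{c\,(1-\rho^2)}{\log n}\Big(\frac kn\Big)^{1/(1+\rho^2)}.
\]
\end{lemma}
\begin{proof}
We have $0\le\theta(f)\le\phi(\mu)\le e^{-\mu^2/2}=\sqrt{k/n}$. The identity $g_n=\OU_\rho f$ is immediate, and $0\le g_n'\le1/4$.

By F3, $\cV(g_n)$ is the covariance of $f(Z_1)$ and $f(Z_2)$, where $Z_1,Z_2$ are standard normals with correlation $\rho^2$. The derivative of $\bbP(Z_1>\mu,Z_2>\mu)$ with respect to the correlation is the joint density at $(\mu,\mu)$ (Plackett's identity). Therefore
\[
\cV(g_n)=\frac{1-\rho^2}{16}\int_0^{\rho^2}\frac{e^{-\mu^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr .
\]
On the interval $[\rho^2-\mu^{-2},\rho^2]$ we have $\mu^2/(1+r)\le\mu^2/(1+\rho^2)+1$. Restricting the integral to this interval, and using $\mu^2\le\log n$, gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
Write $\theta=\theta(\gstar)$ and $r=\what^\top\wstar$. By A1 and A2, $\frac1n\sum_iy_i\vx_i=\theta\wstar+\ve$, where each coordinate of $\ve$ is an average of $n$ independent centered sub-Gaussian variables. Hence $\E\|\ve\|_\infty\le C\sqrt{\log(d)/n}$. Since $\wstar\in\cW$, the optimality of $\what$ gives
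\begin{equation}
\label{eq:pv}
\theta(1-r)\le\ve^\top(\what-\wstar)\le2\sqrt s\,\|\ve\|_\infty .
\end{equation}
This proves the second inequality.

Next, condition on the data and define $\tilde g(t)=\E\,\gstar\big(t+(1-\|\what\|_2^2)^{1/2}Z\big)$, which lies in $\cG$. Let $\tilde h(\vx)=\tilde g(\what^\top\vx)$. Let $Z_1,Z_2$ be standard normals with correlation $r$, and let $c_l$ be the coefficients of $\gstar$ in the orthonormal Hermite basis. By Jensen's inequality and the bound $1-r^l\le l(1-r)$,
\[
\cE(\tilde h)\le\E\big(\gstar(Z_1)-\gstar(Z_2)\big)^2=2\sum_{l\ge1}(1-r^l)c_l^2\le2(1-r)\sum_{l\ge1}l\,c_l^2=2(1-r)\,\E\gstar'(Z)^2 .
\]
Since $0\le\gstar'\le1$, Stein's identity gives $\E\gstar'(Z)^2\le\E\gstar'(Z)=\theta$. So~\eqref{eq:pv} yields $\cE(\tilde h)\le4\sqrt s\|\ve\|_\infty$.

Let $\cH=\{\vx\mapsto g(\vw^\top\vx):g\in\cG,\vw\in\cW\}$, and let $\Delta$ be the largest deviation between $\err$ and its empirical version over $\cH$. The optimality of $\hat g$ gives $\cE(\hat h)\le\cE(\tilde h)+2\Delta$. To bound $\Delta$, put $M=\max(1,\max_i\|\vx_i\|_\infty)$ and let $0<t\le1$. By Maurey's sampling argument, the linear functions indexed by $\cW$ have an empirical $L^2$ cover of radius $t$ and log-size at most $CsM^2\log(d)/t^2$. On $[-\sqrt sM,\sqrt sM]$, the class $\cG$ has a uniform cover of radius $t$ and log-size at most $C\sqrt sM/t$. Because the functions in $\cG$ are 1-Lipschitz, the product of these covers is a $2t$-cover of $\cH$. Symmetrization, contraction and Dudley's integral, truncated at $1/n$, now give
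\[
\E\Delta\le C\sqrt{\frac{s\log d}{n}}\,(\log n)\,\E M\le C\sqrt{\frac sn}\,\log^2(nd).
\]
This proves the first inequality.

For the last claim, take a $1/n$-net of the $s$-sparse vectors in the unit ball, of size at most $(3nd)^s$. Take also a subset of $\cG$ that is an $n^{-1/3}$-net in the uniform norm on $[-\sqrt{2\log n},\sqrt{2\log n}]$, of log-size at most $Cn^{1/3}\sqrt{\log n}$. Let $\cH_0$ be the set of compositions. Some member of $\cH_0$ has excess risk at most $Cn^{-2/3}$. For each $h\in\cH_0$, the excess squared loss on one sample is bounded by $1$, has mean $\cE(h)$, and has variance at most $4\cE(h)$. By Bernstein's inequality and a union bound, least squares over $\cH_0$ has expected excess risk at most
\[
C\Big(\min_{h\in\cH_0}\cE(h)+\frac{1+\log|\cH_0|}{n}\Big)\le C\Big(\frac sn+n^{-2/3}\Big)\log(nd).
\]
The same argument applies to $\vx\sim N(0,\Sigma)$ with $\Sigma\preceq\kappa I$. One widens the interval by a factor $\sqrt\kappa$, and $C$ then depends on $\kappa$. \qed

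\section{Proof of Proposition~\ref{prop:red}}
The matrices $W_1,\ldots,W_m$ use disjoint columns of $W$. So under $\mathsf P_0$, and under $\mathsf P_S$ for fixed $S$, the matrix $W_j$ is independent of everything generated before it is used. Under $\mathsf P_0$, Lemma~\ref{lem:mix} shows that each call to $\Mix$ returns a standard Gaussian matrix independent of the past, including $G_j$. Hence $X_j$ is standard Gaussian and independent of the labels and of $X_1,\ldots,X_{j-1}$. This proves the first claim.

Now fix $S$, and let $U_j=S_0\cup\cdots\cup S_j$. Define the \emph{ideal process} by replacing step 7 with
\[
X_j=\big(G_j+\tau R_j\one_{U_j}\one_{S_j}^\top+Z_j\big)/\sqrt2,
\]
whatever the norm of $R_j$, where $Z_j$ is a fresh standard Gaussian matrix.

\paragraph{The ideal process has the target law:}
Let $\vxi=\Xi\one_{S_0}$. By the definition of $R_j$,
\[
X_j=\frac{\gamma}{v_{j-1}}\Big(\vxi-\gamma\sum_{i=1}^{j-1}X_i\vu_i\Big)\vu_j^\top+\frac{G_j(I-\beta_j\vu_j\vu_j^\top)+Z_j}{\sqrt2}.
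\]
This recursion acts on each row separately. By Lemma~\ref{lem:xi}, the rows are therefore i.i.d., and $(\xi,y)$ has the correct law. Write $\vx^{(j)}$ for the part of a row in layer $j$, and put $\zeta_j=\xi-\gamma\sum_{i\le j}\vu_i^\top\vx^{(i)}$. Since $((1-\beta_j)^2+1)/2=1-\gamma^2/v_{j-1}$,
\begin{equation}
\label{eq:cond}
\vx^{(j)}\ \big|\ y,\xi,\vx^{(1)},\ldots,\vx^{(j-1)}\ \sim\ N\Big(\frac{\gamma\,\zeta_{j-1}}{v_{j-1}}\,\vu_j,\ I-\frac{\gamma^2}{v_{j-1}}\,\vu_j\vu_j^\top\Big).
\end{equation}
In the target model~\eqref{eq:latent}, $y$ is independent of $\vx$ given $\xi$, and
\[
\zeta_{j-1}=\gamma\sum_{i\ge j}\vu_i^\top\vx^{(i)}+\sqrt{1-\rho^2}\,Z .
\]
So the pair $(\vx^{(j)},\zeta_{j-1})$ is Gaussian and independent of the earlier layers. It has $\Var\zeta_{j-1}=v_{j-1}$ and cross-covariance $\gamma\vu_j$. Gaussian conditioning gives~\eqref{eq:cond} again. The padding coordinates are independent standard normals in both models. Hence the two laws coincide, and in particular each ideal $X_j$ is a standard Gaussian matrix.

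\paragraph{The norms are small in the ideal process:}
Let $\Gamma=\rho^2/(m(1-\rho^2)^2)$. In both settings $b\Gamma=O(1/b)\to0$. Since $v_{j-1}\ge1-\rho^2$, we have $2\gamma^2/v_{j-1}\le2\Gamma$, so $\beta_j$ is well defined for large $n$. Also $\beta_j\le2\gamma^2/v_{j-1}$, and therefore
\[
\alpha_j^2\le2\Gamma,\qquad \alpha_j^2\gamma^2\le2\Gamma/m,\qquad \beta_j^2\le4\Gamma/m .
\]
For large $n$ we have $k_j\le2n\le N_j$. By F1 and Lemma~\ref{lem:xi}, the following hold for all $j$ with probability $1-o(1)$:
\begin{gather*}
\|\Xi\|^2\le Cbmk,\qquad \|X_j\|^2,\ \|G_j\|^2\le9N_j,\\
\|\Xi_{S_0}\|^2\le Cn/k,\qquad \|(X_j)_{S_j}\|^2,\ \|(G_j)_{S_j}\|^2\le18n .
\end{gather*}
The squared norm of a horizontal concatenation is at most the sum of the squared norms of its blocks. Moreover $N_i/k_i=4bmk_i$, $mk\le k_j$, and $\sum_{i=1}^jk_i\le2k_j$. So on the event above,
\begin{align*}
\|R_j\|^2&\le\frac{C\Gamma}{\tau^2k_j}\Big(bmk+\frac1m\sum_{i=1}^j\frac{N_i}{k_i}\Big)\le\frac{Cb\Gamma}{\tau^2},\\
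\|(R_j)_{U_j}\|^2&\le\frac{C\Gamma}{\tau^2k_j}\Big(\frac nk+\frac1m\sum_{i=1}^j\frac n{k_i}\Big)\le\frac{C\Gamma}{\tau^2}\cdot\frac n{k^2}.
\end{align*}
Recall that $\tau$ is a constant. Hence, with probability $1-o(1)$, for all $j$,
\begin{equation}
\label{eq:good}
\|R_j\|\le1\qquad\text{and}\qquad\|(R_j)_{U_j}\|\le\sigma:=\sqrt n/k=n^{1/2-a+o(1)}.
\end{equation}

\paragraph{Coupling:}
Run the real and the ideal process with the same labels, the same $\Xi$ and the same $G_1,\ldots,G_m$. Suppose that they agree on $X_1,\ldots,X_{j-1}$ and that $R_j$ satisfies~\eqref{eq:good}. By Lemma~\ref{lem:mix}, they can be coupled to agree on $X_j$, except with probability $|U_j||S_j|\sigma^{L+1}$. So the total variation distance is at most the probability that~\eqref{eq:good} fails in the ideal process, plus
\[
\sum_{j=1}^m|U_j||S_j|\,\sigma^{L+1}\le2s^2\sigma^{L+1}\le n^{2-(L+1)(a-1/2)+o(1)}.
\]
Both terms are $o(1)$, and neither bound depends on $S$. \qed

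\section{From learners to tests}
\begin{lemma}
\label{lem:test}
Consider a hard testing problem and a polynomial time map from its instances to $2n$ labeled samples. Suppose that, up to total variation $o(1)$, the following hold.
\begin{itemize}
\item Under the null, the samples are i.i.d., and the labels are independent of the features and have mean $\bar g=\E\gstar(Z)$.
\item Under the alternative, given a hidden $\wstar$, the samples are i.i.d., satisfy A2, and have $\wstar^\top\vx\sim N(0,1)$.
\end{itemize}
If $\cV(\gstar)\ge s/n$, then for each fixed $\delta\in(0,1)$, every efficient learner given $n$ samples of the second kind has $\cE(\hat h)\ge(1-\delta)\cV(\gstar)$ with probability tending to one.
\end{lemma}
\begin{proof}
Write $\cV=\cV(\gstar)$. Train the learner on the first $n$ samples, and clip $\hat h$ to $[0,1]$, which cannot increase its excess risk. Accept the alternative if
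\[
\frac1n\sum_{i=n+1}^{2n}(y_i-\bar g)\big(\hat h(\vx_i)-\bar g\big)\ge\frac{\delta s}{4n}.
\]
Given $\hat h$ and the hidden parameters, this statistic has variance at most $1/n$. Under the null its mean is zero. Under the alternative, if $\cE(\hat h)<(1-\delta)\cV$, the Cauchy--Schwarz inequality shows that its mean is at least
\[
\cV-\sqrt{\cV\,\cE(\hat h)}\ge\delta\cV/2\ge\delta s/(2n).
\]
Since $a>1/2$, we have $n^{-1/2}=o(s/n)$. By Chebyshev's inequality, the two acceptance probabilities differ by at least $\bbP\big(\cE(\hat h)<(1-\delta)\cV\big)-o(1)$. Hardness forces this probability to tend to zero.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:theta} and~\ref{thm:weaker}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a constant $\rho\in(0,1)$ with $\frac{1-a}{1+\rho^2}<\frac{1-a}2+\epsilon$. Use setting (I) with $b=\lfloor(\log n)^{1/3}\rfloor$, and take $f$ and $g_n$ from Lemma~\ref{lem:link}. Since $k=n^{a+o(1)}$,
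\[
\cV(g_n)\ge n^{-(1-a)/(1+\rho^2)-o(1)}.
\]
For large $n$ this exceeds both $s/n$ and $2n^{-\epsilon}\sqrt{s/n}$. By C2, Lemma~\ref{lem:gaussianize} and Proposition~\ref{prop:red}, the hypotheses of Lemma~\ref{lem:test} hold. Applying that lemma with $\delta=1/2$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
Use setting (I) with $b=\lfloor(\log n)^{1/3}\rfloor$. For large $n$,
\[
\theta(f_n)^2=\theta(\gstar)^2/\rho^2\le s^{1-\epsilon}/(\rho^2n)\le k/n,
\]
so Proposition~\ref{prop:red} applies. Part (ii) follows from Lemma~\ref{lem:test}.

For part (i), run the estimator on the first $n$ samples produced by Algorithm~\ref{alg:red}. The algorithm never reads the columns of $W$ in layer $0$. So these columns are independent of $\what$, both under $\mathsf P_0$ and under each $\mathsf P_S$. Accept the alternative if some $q$ in layer $0$ has
\[
\sum_p|\hat w_p|\,W_{pq}\ge\log n,
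\]
where $p$ ranges over layers $1,\ldots,m$. Under $\mathsf P_0$, given $\what$, each sum is a centered Gaussian with variance at most one. So the test accepts with probability at most $N_0e^{-(\log n)^2/2}=o(1)$.

Under $\mathsf P_S$, take $q\in S_0$ and suppose that $|\what^\top\wstar|>\delta$. The law $\nu$ has mean $\tau$ and variance one, because $L\ge2$. So given $\what$, the sum has variance at most one and mean
\[
\tau\sum_{p\in S\setminus S_0}|\hat w_p|\ \ge\ \tau\,\frac{|\what^\top\wstar|}{\|\wstar\|_\infty}\ \ge\ \tau\delta\sqrt k .
\]
The test then accepts with probability $1-o(1)$. By C2 and Lemma~\ref{lem:gaussianize}, the event $|\what^\top\wstar|>\delta$ must have probability $o(1)$. Proposition~\ref{prop:red} holds uniformly in $S$, so the same is true for exact samples from the model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weaker}]
(i) Let $b\to\infty$ so slowly that $b\le(\log n)^{1/3}$ and $(1-a)/(3b^2)\ge\delta_n$ for large $n$. Use setting (II), in which the blocks are equal, $k=\lfloor s/2\rfloor$ and $\rho=1/b$. Lemma~\ref{lem:link} applies because $b^2=o(\log n)$. For large $n$ it gives
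\[
\cV(g_n)\ge\frac c{\log n}\cdot\frac sn\cdot n^{(1-a)/(b^2+1)}\ge\frac{2s}n\,n^{(1-a)/(3b^2)}\ge\frac{2s}{n}\,n^{\delta_n}.
\]
The middle step uses that $n^{(1-a)/(6b^2)}\ge\exp(c(\log n)^{1/3})$ grows faster than $\log n$. Now apply C1, Lemma~\ref{lem:gaussianize}, Proposition~\ref{prop:red} and Lemma~\ref{lem:test} with $\delta=1/2$.

(ii) Let $\rho^2=1-1/\kappa$, so that $1/(1+\rho^2)=\kappa/(2\kappa-1)$. Choose $\eta>0$ with
\[
2\eta<\min\{\epsilon,\ a-1/2,\ \rho^2(1-a)\},
\]
and put $k=\lfloor sn^{-2\eta}\rfloor$. Take the bipartite problem with $k$ left blocks of size $M=\lceil kn^\eta\rceil$ and with $d$ right vertices, of which $s$ are planted. It is hard by C3. Let $S_0\times T$ be the biclique.

Form $W$ by drawing each entry from $\nu$ for an edge and from $2\phi-\nu$ for a non-edge. Take $f$ and $g_n$ from Lemma~\ref{lem:link}, and build the labels and $\Xi$ as in Lemma~\ref{lem:xi}. Output the rows of $\Mix(R,W)$, where
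\[
R=\frac{\sqrt{\kappa-1}}{\tau\sqrt s}\,\Xi,
\]
using $0$ in place of $R$ if $\|R\|>1$. Under the null, these rows are standard Gaussian and independent of the labels.

Under the alternative, Lemma~\ref{lem:xi} gives $\|R\|\le1$ and $\|R_{S_0}\|\le\sqrt n/k$ with probability $1-o(1)$. Choose $L$ with $(L+1)(a-2\eta-1/2)>2$. By Lemma~\ref{lem:mix}, the output is within total variation $o(1)$ of i.i.d.\ samples with
\[
\vx=\sqrt{\kappa-1}\;\xi\,\vu+\vz,\qquad \vu=\one_T/\sqrt s,\qquad\vz\sim N(0,I_d).
\]
Thus $\vx\sim N(0,I+(\kappa-1)\vu\vu^\top)$. Put $\wstar=\vu/\sqrt\kappa$. Then $\wstar^\top\vx\sim N(0,1)$, and $\xi$ given $\vx$ has law $N(\rho\,\wstar^\top\vx,1-\rho^2)$. Hence $\E[y\mid\vx]=g_n(\wstar^\top\vx)$. By Lemma~\ref{lem:link},
\[
\cV(g_n)\ge n^{-(1-a+2\eta)/(1+\rho^2)-o(1)}.
\]
By the choice of $\eta$, this exceeds both $s/n$ and $2n^{-\epsilon}(s/n)^{\kappa/(2\kappa-1)}$ for large $n$. Lemma~\ref{lem:test} with $\delta=1/2$ completes the proof.
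\end{proof}

\end{document}
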